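\documentclass[onecolumn]{IEEEtran}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}

\newcommand{\SaS}{S\alpha S}
\newcommand{\snr}{\mathrm{snr}_{\alpha}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{property}{Property}
\newtheorem{remark}{Remark}

\begin{document}
\title{On the Suboptimality of Stable Linear Encoders\\ for the Information Bottleneck}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the information bottleneck for $X=Y+A$, with $Y$ and $A$ independent symmetric $\alpha$-stable variables and $0<\alpha<2$. Park, Fahs and Assaad showed that, above a critical tradeoff value, no encoder $T=kX+N$ with $k\neq0$ and stable noise $N$ is optimal. We give a short proof that needs neither the bottleneck stationarity equation nor any asymptotics of stable densities. Replacing a small part of $N$ by Gaussian noise lowers $I(X;T)$ and raises $I(Y;T)$ at the same time, because $u\mapsto u^{2/\alpha}$ is strictly convex. Stable linear encoders are therefore strictly suboptimal for every tradeoff parameter and at every positive rate, even among linear encoders with additive noise.
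\end{abstract}

\section{Introduction}
The information bottleneck (IB) of Tishby, Pereira and Bialek~\cite{TPB} asks how an observation $X$ should be compressed when only what it reveals about a second variable $Y$ matters. An encoder is a conditional law $p_{T|X}$, whose output $T$ forms the Markov chain $Y\to X\to T$. For a tradeoff parameter $\beta>0$, one seeks
\begin{equation}\label{eq:IB}
\inf_{p_{T|X}}\mathcal L_\beta(T),\qquad \mathcal L_\beta(T):=I(X;T)-\beta I(Y;T).
\end{equation}
For jointly Gaussian $X$ and $Y$, the infimum is attained by a linear function of $X$ plus independent Gaussian noise~\cite{CGTW}.

Park, Fahs and Assaad~\cite{PFA} recently studied the heavy-tailed counterpart, in which symmetric $\alpha$-stable ($\SaS$) laws take the place of Gaussian ones. They computed the best encoder of the form $T=kX+N$ with $\SaS$ noise $N$, and found it to be nontrivial exactly when $\beta$ exceeds a critical value $\beta^c$. Their main theorem~\cite[Theorem~2]{PFA} states that, for $\alpha<2$ and $\beta>\beta^c$, no such encoder with $k\ne0$ solves~\eqref{eq:IB}.

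Their proof, the only earlier one known to us, shows that the self-consistent equation of~\cite{TPB} fails for large values of $T$. It expands the stable density and three of its derivatives by contour integration and Watson's lemma, and deduces tail expansions of the score function and two of its derivatives. These are combined with the linearity of $\E[Y|X]$ to estimate an integral over several regions. The argument is by contradiction, and it leaves two natural questions. Which encoder does better? And is the tail analysis needed?

In this work, we construct a better encoder with no tail analysis. We remove a little stable noise from $N$ and add a little Gaussian noise. On an $\SaS$ variable of scale $\gamma$, the first operation changes the entropy at a rate proportional to $\gamma^{-\alpha}$, and the second at a rate proportional to $\gamma^{-2}$. For $\alpha<2$, the two amounts can be balanced so that both terms of~\eqref{eq:IB} improve. The whole proof consists of Theorem~\ref{thm:main} and Lemma~\ref{lem:slope}, together with two textbook properties of stable laws.

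Perturbation is a familiar way of disproving optimality in information theory. Abbe and Zheng~\cite{AZ} use Hermite perturbations for Gaussian networks. Closer to our argument, Bobkov and Marsiglietti~\cite{BM} and Liu~\cite[Section~II]{Liu} refute entropy inequalities by small-noise expansions. The derivative of entropy under Gaussian noise is given by de Bruijn's identity~\cite{Stam}, and its derivative under stable noise was studied by Fahs and Abou-Faycal~\cite{FA}. Lemma~\ref{lem:slope} is a weak form of de Bruijn's identity and is not new, but we prove it in full. Our contribution is to play the two derivatives against each other in the IB problem.

\section{Preliminaries}
\subsection{Information Bottleneck}
Logarithms are natural and $h$ denotes differential entropy. We say that an encoder $T'$ \emph{strictly dominates} an encoder $T$ if
\begin{equation}\label{eq:dominate}
I(X;T')<I(X;T)\qquad\text{and}\qquad I(Y;T')>I(Y;T).
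\end{equation}
The rate-constrained version of~\eqref{eq:IB} has the value
\[
\mathrm{OPT}(R):=\sup\{I(Y;T):\ p_{T|X}\text{ such that }I(X;T)\le R\}.
\]

\subsection{Symmetric $\alpha$-Stable Laws}
Fix $0<\alpha<2$. We write $U\sim\SaS(\gamma)$, with $\gamma>0$, when $\E[e^{i\theta U}]=e^{-\gamma^\alpha|\theta|^\alpha}$, and we call $\gamma^\alpha$ the \emph{dispersion} of $U$. It is immediate from this formula that dispersions add over independent sums, and that multiplication by $k$ multiplies the dispersion by $|k|^\alpha$.

Throughout, $Z\sim\SaS(1)$ and $G\sim\mathcal N(0,1)$ are independent of each other and of $(X,Y)$. Set
\[
g(t):=h(Z+\sqrt t\,G)-h(Z),\qquad t\ge0.
\]
These entropies are finite (Property~\ref{prop:finite} in Appendix~\ref{app:stable}). The scaling rule for entropy gives
\begin{equation}\label{eq:scaling}
h(\gamma Z+\sqrt\eps\,G)=h(Z)+\log\gamma+g(\eps/\gamma^2),\qquad \gamma>0,\ \eps\ge0.
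\end{equation}

\section{Main Results}
\subsection{Additive Stable Noise Model}
We work in the setting of~\cite{PFA}. Let $Y\sim\SaS(\gamma_Y)$ and $A\sim\SaS(\gamma_A)$ be independent, and let
\begin{equation}\label{eq:model}
X=Y+A,\qquad \gamma_X^\alpha=\gamma_Y^\alpha+\gamma_A^\alpha,\qquad \rho:=\gamma_Y/\gamma_X\in(0,1).
\end{equation}
A \emph{linear encoder} is one of the form $T=kX+N$ with $N$ independent of $(X,Y)$. It is a \emph{stable linear encoder} if $N\sim\SaS(\gamma_N)$. For any linear encoder,
\begin{equation}\label{eq:MI}
I(X;T)=h(kX+N)-h(N),\qquad I(Y;T)=h(kX+N)-h(kA+N),
\end{equation}
provided the three entropies are finite, as they always are below.

\subsection{Linear Stable Information Bottleneck}
For completeness, we recall the solution of~\eqref{eq:IB} within the class of stable linear encoders, along with its derivation from~\cite{PFA}. The proof of suboptimality does not depend on it. Let $\snr:=|k|^\alpha\gamma_X^\alpha/\gamma_N^\alpha$.

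\begin{proposition}[{\cite[Theorem~1]{PFA}}]\label{prop:LSIB}
A stable linear encoder minimizes $\mathcal L_\beta$ within its class if and only if
\[
\snr=\max\left\{0,\frac{\beta\rho^\alpha-1}{1-\rho^\alpha}\right\}.
\]
This value is positive exactly when $\beta>\beta^c:=\rho^{-\alpha}$.
\end{proposition}

\begin{proof}
By~\eqref{eq:MI} and the case $\eps=0$ of~\eqref{eq:scaling},
\begin{equation}\label{eq:closed}
I(X;T)=\frac1\alpha\log(1+\snr),\qquad
I(Y;T)=\frac1\alpha\log\frac{1+\snr}{1+(1-\rho^\alpha)\snr}.
\end{equation}
The derivative of $\mathcal L_\beta$ with respect to $\snr\ge0$ thus has the sign of $(1-\rho^\alpha)\snr-(\beta\rho^\alpha-1)$.
\end{proof}

\subsection{Exchanging Stable Noise for Gaussian Noise}
Given a stable linear encoder $T=kX+N$ and a constant $\lambda>0$, define for small $\eps>0$
\begin{equation}\label{eq:perturbed}
T_\eps:=kX+N_\eps,\qquad N_\eps:=(\gamma_N^\alpha-\alpha\lambda\eps)^{1/\alpha}Z+\sqrt\eps\,G.
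\end{equation}
The noise loses $\alpha\lambda\eps$ of its dispersion and gains a Gaussian component of variance $\eps$.

\begin{theorem}[A dominating encoder]\label{thm:main}
Let $0<\alpha<2$, let $(X,Y)$ be as in~\eqref{eq:model}, and let $T=kX+N$ be a stable linear encoder with $k\ne0$. There is a $\lambda>0$ such that $T_\eps$ strictly dominates $T$ for all sufficiently small $\eps>0$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:slope} in Appendix~\ref{app:lemma} gives a constant $0<c<\infty$ with $g(t)=ct+o(t)$ as $t\downarrow0$.

Let $W$ be any of $kX$, $kA$ and $0$, and let $1/u$ be the dispersion of $W+N$. Then $W+N_\eps$ has the law of $\gamma Z+\sqrt\eps\,G$ with $\gamma^\alpha=1/u-\alpha\lambda\eps$. Since $\gamma^{-2}\to u^{2/\alpha}$ as $\eps\downarrow0$, equation~\eqref{eq:scaling} yields
\begin{equation}\label{eq:first-order}
h(W+N_\eps)-h(W+N)=\frac1\alpha\log(1-\alpha\lambda u\eps)+g(\eps/\gamma^2)=\eps f(u)+o(\eps),
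\end{equation}
where
\[
f(u):=c\,u^{2/\alpha}-\lambda u.
\]

Let $u_1,u_2,u_3$ be the values of $u$ for $W=kX,\,kA,\,0$, respectively. As $k\neq0$ and $\gamma_X>\gamma_A>0$, we have $0<u_1<u_2<u_3$. The function $u^{2/\alpha}$ is increasing, and it is strictly convex because $\alpha<2$. We may therefore choose $\lambda>0$ with
\begin{equation}\label{eq:lambda}
c\,\frac{u_2^{2/\alpha}-u_1^{2/\alpha}}{u_2-u_1}<\lambda<c\,\frac{u_3^{2/\alpha}-u_1^{2/\alpha}}{u_3-u_1},
\end{equation}
that is, with $f(u_2)<f(u_1)<f(u_3)$. By~\eqref{eq:MI} and~\eqref{eq:first-order},
\begin{align*}
I(X;T_\eps)-I(X;T)&=\eps\,[f(u_1)-f(u_3)]+o(\eps)<0,\\
I(Y;T_\eps)-I(Y;T)&=\eps\,[f(u_1)-f(u_2)]+o(\eps)>0
\end{align*}
for all sufficiently small $\eps>0$.
\end{proof}

\begin{remark}
At $\alpha=2$ the two slopes in~\eqref{eq:lambda} coincide and no $\lambda$ is available. This agrees with the optimality of Gaussian linear encoders for Gaussian sources~\cite{CGTW}.
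\end{remark}

\section{Non-Optimality of Stable Linear Encoders}
The main theorem of~\cite{PFA} is the case $\beta>\beta^c$ of the following statement.

\begin{theorem}\label{thm:suboptimal}
Let $0<\alpha<2$, let $(X,Y)$ be as in~\eqref{eq:model}, and let $\beta>0$. No stable linear encoder with $k\neq0$ attains the infimum in~\eqref{eq:IB}. This remains true when the infimum is taken only over linear encoders.
\end{theorem}

\begin{proof}
The linear encoder $T'=T_\eps$ of Theorem~\ref{thm:main} satisfies~\eqref{eq:dominate}, so $\mathcal L_\beta(T_\eps)<\mathcal L_\beta(T)$.
\end{proof}

The same encoder applies to the rate-constrained problem. By~\eqref{eq:closed}, a stable linear encoder of rate $I(X;T)=R$ has $\snr=e^{\alpha R}-1$, and its relevant information $I(Y;T)$ equals
\[
I_{\rm linear}(R)=-\frac1\alpha\log\bigl(1-\rho^\alpha+\rho^\alpha e^{-\alpha R}\bigr).
\]
The upper bound below is~\cite[Corollary~1]{PFA} and shows that the loss vanishes as $R\to\infty$. The lower bound shows that it vanishes at no finite positive rate.

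\begin{corollary}
For every $R>0$,
\[
0<\mathrm{OPT}(R)-I_{\rm linear}(R)\le\frac1\alpha\log\left(1+\frac{\rho^\alpha}{1-\rho^\alpha}\,e^{-\alpha R}\right).
\]
\end{corollary}

\begin{proof}
For the first inequality, apply Theorem~\ref{thm:main} to a stable linear encoder of rate $R$. For the second, data processing gives $\mathrm{OPT}(R)\le I(X;Y)=h(X)-h(A)=-\frac1\alpha\log(1-\rho^\alpha)$.
\end{proof}

As an illustration, take the Cauchy case $\alpha=1$ with $\gamma_Y=\gamma_A=\gamma_N=k=1$. By Proposition~\ref{prop:LSIB}, this is a best stable linear encoder for $\beta=4$. Here $(u_1,u_2,u_3)=(\frac13,\frac12,1)$ and $c=\frac14$ (Remark~\ref{rem:sources}), so $\lambda=\frac14$ satisfies~\eqref{eq:lambda}. The encoder $T_\eps=X+(1-\eps/4)Z+\sqrt\eps\,G$ has
\[
I(X;T_\eps)=\log3-\frac{\eps}{18}+o(\eps),\qquad
I(Y;T_\eps)=\log\frac32+\frac{\eps}{144}+o(\eps).
\]

\section{Conclusion}
We proved the suboptimality theorem of~\cite{PFA} by exhibiting a better encoder. The improvement comes from the mismatch between the scaling exponents of stable and Gaussian noise, and it does not require giving up linearity or additivity. We do not claim that the encoders~\eqref{eq:perturbed} are optimal, and our argument does not determine $\mathrm{OPT}(R)$.

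\appendices
\section{$\alpha$-Stable Probability Laws}\label{app:stable}
We use two standard properties of $Z\sim\SaS(1)$.

\begin{property}[Finite entropy]\label{prop:finite}
For $a>0$ and $b\ge0$, the variable $U=aZ+bG$ has finite entropy.
\end{property}

\begin{proof}
The characteristic function of $U$ is integrable, so $U$ has a bounded density and $h(U)>-\infty$. Comparison with the Cauchy density gives $h(U)\le\E[\log(\pi(1+U^2))]$. This is finite because $\E|Z|^p<\infty$ for $0<p<\alpha$~\cite[Property~1.2.16]{ST}.
\end{proof}

\begin{property}[Gaussian mixture]\label{prop:mixture}
There is a random variable $V>0$ with $\E[1/V]<\infty$ such that $Z$ has the law of $\sqrt V\,G'$, where $G'\sim\mathcal N(0,1)$ is independent of $V$.
\end{property}

\begin{proof}
For $0<a<1$, the function $e^{-s^a}$ is the Laplace transform of a probability law on $(0,\infty)$, the one-sided stable law~\cite[Section~XIII.6]{Feller}. Hence there is a $V>0$ with $\E[e^{-sV}]=e^{-(2s)^{\alpha/2}}$ for $s\ge0$. Then
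\[
\E\bigl[e^{i\theta\sqrt V G'}\bigr]=\E\bigl[e^{-\theta^2V/2}\bigr]=e^{-|\theta|^\alpha},
\qquad
\E[1/V]=\int_0^\infty\E[e^{-sV}]\,ds=\int_0^\infty e^{-(2s)^{\alpha/2}}\,ds<\infty.\qedhere
\]
\end{proof}

\section{Technical Lemma}\label{app:lemma}

\begin{lemma}[Entropy gain from a small Gaussian noise]\label{lem:slope}
The limit $c=\lim_{t\downarrow0}g(t)/t$ exists, and $0<c<\infty$.
\end{lemma}

\begin{proof}
\emph{Existence.} Let $\widetilde G\sim\mathcal N(0,1)$ be independent of $(Z,G)$. For $s,t\ge0$, data processing gives
\begin{equation}\label{eq:subadditive}
g(s+t)-g(s)=I\bigl(G;Z+\sqrt t\,G+\sqrt s\,\widetilde G\bigr)\le I\bigl(G;Z+\sqrt t\,G\bigr)=g(t).
\end{equation}
Thus $g$ is nonnegative, nondecreasing and subadditive. For $s,t>0$ it follows that
\[
g(s)\le\lceil s/t\rceil\,g(t)\le(s+t)\,\frac{g(t)}{t}.
\]
Hence $\liminf_{t\downarrow0}g(t)/t\ge g(s)/s$ for every $s>0$, and so $g(t)/t$ converges to $c:=\sup_{s>0}g(s)/s\in[0,\infty]$.

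\emph{Positivity.} We have $g(s)\ge h(\sqrt s\,G)-h(Z)=\frac12\log(2\pi es)-h(Z)$, which is positive for large $s$.

\emph{Finiteness.} Write $Z=\sqrt V\,G'$ as in Property~\ref{prop:mixture}, with $V$, $G'$ and $G$ independent. Given $V$, the channel from $G$ to $Z+\sqrt t\,G$ is Gaussian with signal-to-noise ratio $t/V$. Therefore
\[
g(t)\le I\bigl(G;Z+\sqrt t\,G,\,V\bigr)=I\bigl(G;Z+\sqrt t\,G\,\big|\,V\bigr)
=\frac12\,\E\left[\log\left(1+\frac tV\right)\right]\le\frac t2\,\E[1/V],
\]
and $c\le\frac12\E[1/V]<\infty$.
\end{proof}

\begin{remark}\label{rem:sources}
The ingredients of this proof are known. Rioul~\cite{Rioul} treats $g$ as a mutual information, inequality~\eqref{eq:subadditive} is the submodularity of the entropy of sums~\cite{KV,Madiman}, and the passage to the limit is Fekete's subadditivity argument. De Bruijn's identity without a variance assumption, due to Gavalakis and Kontoyiannis~\cite[Corollary~7]{GK}, identifies $2c$ with the Fisher information $J(Z)$, which is $\frac12$ for the standard Cauchy law. We use this identification only in the Cauchy illustration. The bound $J(Z)\le\E[1/V]$ for Gaussian mixtures appears in~\cite[Corollary~6]{EG}.
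\end{remark}

\begin{thebibliography}{99}

\bibitem{TPB}
N.~Tishby, F.~C. Pereira, and W.~Bialek, ``The information bottleneck method,'' arXiv:physics/0004057, 2000.

\bibitem{CGTW}
G.~Chechik, A.~Globerson, N.~Tishby, and Y.~Weiss, ``Information bottleneck for Gaussian variables,'' \emph{J. Mach. Learn. Res.}, vol.~6, pp.~165--188, 2005.

\bibitem{PFA}
D.~Park, J.~Fahs, and M.~Assaad, ``On the information bottleneck for stable variables,'' arXiv:2610.08007, 2026.

\bibitem{AZ}
E.~Abbe and L.~Zheng, ``A coordinate system for Gaussian networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~2, pp.~721--733, 2012.

\bibitem{BM}
S.~Bobkov and A.~Marsiglietti, ``Variants of the entropy power inequality,'' arXiv:1609.04897, 2016.

\bibitem{Liu}
J.~Liu, ``Stability of the Gaussian stationary point in the Han--Kobayashi region for Z-interference channels,'' arXiv:2209.00163, 2022.

\bibitem{Stam}
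A.~J. Stam, ``Some inequalities satisfied by the quantities of information of Fisher and Shannon,'' \emph{Inf. Control}, vol.~2, pp.~101--112, 1959.

\bibitem{FA}
J.~Fahs and I.~Abou-Faycal, ``Information measures, inequalities and performance bounds for parameter estimation in impulsive noise environments,'' arXiv:1609.00832, 2016.

\bibitem{ST}
G.~Samorodnitsky and M.~S. Taqqu, \emph{Stable Non-Gaussian Random Processes: Stochastic Models with Infinite Variance}. New York: Chapman \& Hall, 1994.

\bibitem{Feller}
W.~Feller, \emph{An Introduction to Probability Theory and Its Applications}, vol.~II, 2nd~ed. New York: Wiley, 1971.

\bibitem{Rioul}
O.~Rioul, ``Information theoretic proofs of entropy power inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~1, pp.~33--55, 2011.

\bibitem{KV}
V.~A. Kaimanovich and A.~M. Vershik, ``Random walks on discrete groups: Boundary and entropy,'' \emph{Ann. Probab.}, vol.~11, no.~3, pp.~457--490, 1983.

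\bibitem{Madiman}
M.~Madiman, ``On the entropy of sums,'' in \emph{Proc. IEEE Inf. Theory Workshop}, Porto, 2008, pp.~303--307.

\bibitem{GK}
L.~Gavalakis and I.~Kontoyiannis, ``Conditions for equality and stability in Shannon's and Tao's entropy power inequalities,'' arXiv:2509.14021, 2025.

\bibitem{EG}
A.~Eskenazis and L.~Gavalakis, ``On the entropy and information of Gaussian mixtures,'' arXiv:2308.15997, 2023.

\end{thebibliography}

\end{document}
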